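# The Limits of Masking for Parallel Submodular Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the technique behind the known lower bounds on the number of adaptive rounds needed to minimize a submodular function with polynomially many queries. In this technique, due to Balkanski and Singer [BS20], the $n$ elements are randomly relabeled, each round exposes one more part of the ground set, and the other elements remain *masked*. For integer functions with polynomially bounded values, it has been pushed to $\tilde\Omega(n^{1/3})$ rounds [CCK21]. The analogous bound for convex minimization also stood at $n^{1/3}$ for 25 years, until a better masking function raised it to $\tilde\Omega(\sqrt n)$ [BJL+19].

We prove that no such improvement exists for submodular functions. Suppose that a submodular function has integer values in $[-M,M]$, and that in each round the unexposed elements are interchangeable except with probability $1/\mathrm{poly}(nM)$. Then after $\mathcal O(n^{1/3}\log^4(nM))$ rounds, some minimizer contains all or none of them. The same holds with several classes of unexposed elements, provided that some minimizer has equal density in all classes. Thus $1/3$ is the optimal exponent for this technique on polynomially bounded functions. The result limits a proof method and does not give an algorithm.

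With values of size $2^{\mathcal O(n)}$, we show that $\Omega(n/\log n)$ rounds are needed even when the function is a sum of two functions, each fully known to one of two parties who exchange $\mathrm{poly}(n)$ bits.

# 1 Introduction

We study how far the existing approach to lower bounds for parallel submodular minimization can go. A submodular function on $n$ elements can be minimized with polynomially many evaluations [GLS81]. Minimum cut and matroid intersection are special cases, as are the energy minimization and data selection problems of machine learning [JBS13, LB11].

The parallel cost of such an algorithm is measured by its *adaptivity* [BS18], the number of rounds it needs when a round consists of polynomially many simultaneous queries. Every submodular function can be minimized in $\mathcal O(n\log n)$ rounds [Jia22], and functions with exponentially large values require $\Omega(n/\log n)$ rounds [CGJS22]. Much less is understood about integer functions with polynomially bounded values, which include matroid intersection. There the lower bound is $\tilde\Omega(n^{1/3})$ [CCK21].

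## 1.1 Masking and the $n^{1/3}$ barrier

The lower bounds of [BS20, CCK21, CGJS22] follow one plan. A fixed function is presented under a random relabeling of its elements. An algorithm that has been told parts $P_1,\dots,P_t$ of the ground set may learn $P_{t+1}$ in the next round, but it learns nothing that separates the remaining elements. Since the minimizer does separate them, the algorithm fails. The bound of [BS20] was $\Omega(\log n/\log\log n)$, and both improvements came from better functions within this plan.

Convex minimization suggests that the next step should be $\sqrt n$. Nemirovski's $\tilde\Omega(n^{1/3})$ bound [Nem94] exposes one hidden direction per round. Bubeck, Jiang, Lee, Li and Sidford [BJL+19] kept this scheme and reached $\tilde\Omega(\sqrt n)$ by adding a "wall" function that masks the unexposed directions more efficiently. We ask whether any submodular function can play the role of that wall.

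## 1.2 Main result: masking stops at $n^{1/3}$ rounds

We first formalize the plan. At time $t$ there is a set $U_t\subseteq N$ of hidden elements, together with a partition $\mathcal C_t$ of $U_t$ into classes. We require that $U_0\supsetneq U_1\supsetneq\dots\supsetneq U_R$ and that each class of $\mathcal C_{t+1}$ lies inside a class of $\mathcal C_t$. Let $\Pi_t$ be the group of permutations of $N$ that fix every element outside $U_t$ and map each class of $\mathcal C_t$ to itself.

**Definition 1.** *The sequence $(U_t,\mathcal C_t)_{t\le R}$* **$\delta$-masks** *$f$ if, for all $t<R$ and $S\subseteq N$,*
$$\Pr\big[f(\pi'\pi S)\neq f(\pi S)\big]\le\delta,$$
*where $\pi\in\Pi_t$ and $\pi'\in\Pi_{t+1}$ are uniform and independent. A set $O$ is* **evenly hidden** *if for each $t$ there is $p_t$ such that $|O\cap C|=p_t|C|$ for all $C\in\mathcal C_t$.*

Here $\pi S$ is the set actually evaluated when an algorithm with the knowledge of time $t$ asks for $S$. The condition says that reshuffling the elements that are to stay hidden does not change the answer. The constructions of [BS20, CCK21, CGJS22] have a single class at each time, and in that case every set is evenly hidden.

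**Theorem 1.** *There are absolute constants $c,c'$ with the following property. Let $n\ge2$ and $M\ge1$, and let $f$ be a submodular function with integer values in $[-M,M]$. Suppose that $(U_t,\mathcal C_t)_{t\le R}$ $\delta$-masks $f$ with $\delta\le(nM)^{-c}$, and that $O$ is an evenly hidden minimizer of $f$. If*
$$R\ge c'\,n^{1/3}\log^4(nM),$$
*then for some $t\le R$, one of $O\setminus U_t$ and $O\cup U_t$ is also a minimizer.*

An algorithm that knows the construction and has been told the exposed elements can output that minimizer, so the masking argument cannot continue. The same applies to arguments that two masked functions with different minima are indistinguishable, because a set containing all or none of $U_R$ can be evaluated exactly in the next round.

A lower bound against all polynomial query budgets uses $\delta\le n^{-a}$ for arbitrarily large constants $a$. The assumption on $\delta$ is therefore no restriction when $M=\mathrm{poly}(n)$. In this regime the construction of [CCK21] matches Theorem 1 up to logarithmic factors. The theorem assumes nothing about the form of $f$, the sizes of the parts, or how $f$ depends on exposed elements.

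We do not obtain an $\tilde{\mathcal O}(n^{1/3})$-round algorithm, and we do not determine the adaptivity of polynomially bounded functions. A larger exponent might still be provable with hidden elements that are not interchangeable, or with classes in which the minimizer has different densities.

Our second result shows that with large values, exposing one part per round defeats algorithms that have far more than value queries.

**Theorem 2.** *Alice and Bob each hold the sum of a weighted coverage function and a modular function on $n$ elements, with integer values of size $2^{\mathcal O(n)}$. Every randomized protocol that communicates $C$ bits in total, and finds a minimizer of the sum of their functions with probability $2/3$, needs*
$$\frac{n}{\log_2C+\mathcal O(\log n)}-\mathcal O(1)$$
*rounds.*

For polynomial communication this is optimal up to a factor $\mathcal O(\log^2n)$, since the parties can simulate the algorithm of [Jia22].

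## 1.3 Organization of the paper

Sections 1.4 to 1.6 contain related work, preliminaries and an overview of the proofs. Section 2 proves Theorem 2, whose short construction shows how large values sustain a long chain of parts. Section 3 proves Theorem 1 and can be read independently.

## 1.4 Further related work

Chakrabarty, Chen and Khanna [CCK21] isolated the framework of [BS20]. They explained why the functions of [BS20] cannot exceed $\mathcal O(\log n)$ rounds, and why their own cannot exceed $n^{1/3}$: each part of size $m$ needs a margin of about $\sqrt m$, and these margins add up. Theorem 1 shows that a loss of this order is unavoidable for every function satisfying its hypotheses.

On the algorithmic side, $\tilde{\mathcal O}(n^{1/3}M^{2/3})$ rounds suffice for integer values in $[-M,M]$ [CGJS23], and $\tilde{\mathcal O}(n^{2/3})$ rounds of rank queries suffice for matroid intersection [BT25]. Hiding a set behind a symmetric function is also the basis of many oracle lower bounds for approximation [FMV11, SF11, Von13].

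Assadi, Chen and Khanna [ACK19] used a form of pointer chasing and geometrically scaled weights to show that $r$-round algorithms need $\tilde\Omega(n^2/r^5)$ queries. Theorem 2 uses the same two ingredients, with blocks of logarithmic size as in [CGJS22]. Its pointers are subsets of a block, which lets the bound hold for any polynomial budget.

## 1.5 Preliminaries

**Submodularity.** A function $f:2^N\to\mathbb R$ is submodular if the marginal $f(S\cup\{u\})-f(S)$ of an element $u\notin S$ never increases as $S$ grows. A weighted coverage function assigns to $S$ the total weight of the hyperedges that meet $S$ in a hypergraph with nonnegative weights. Such functions are submodular.

**The multilinear extension.** For $x\in[0,1]^N$, let $F(x)$ be the expected value of $f$ on a set containing each $u$ independently with probability $x_u$. We use the following standard facts [CCPV11], stated for submodular $f$ with $|f|\le M$.

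- $\partial_uF(x)$ is an expected marginal of $u$. It lies in $[-2M,2M]$ and is nonincreasing in $x$.
- For $u\ne v$, the quantity $-\partial_{uv}F(x)$ is the expectation of a second difference of $f$ with values in $[0,4M]$, over a random subset of $N\setminus\{u,v\}$. Also $\partial_{uu}F=0$.
- $F$ is concave along every nonnegative direction.

**Rounds of communication.** In one round each party sends a message that depends on its input, shared randomness and all earlier rounds.

## 1.6 Technical overview

Fix a minimizer $O$. At time $t$, order the ground set with the exposed elements of $O$ first, the hidden elements next in random order, and the other exposed elements last. The marginals of the elements of $O$ sum to at most $f(O)-f(\emptyset)$. Our potential $b_t$ is the expected difference. It lies between $0$ and $2nM$ and never increases. Three facts force it to decrease quickly.

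First, suppose that neither including nor excluding all hidden elements is optimal. Then the elements about to be exposed must have just undergone a change in their marginals that accounts for $b_t$.

Second, such changes cannot be passed from part to part for free. Over a polylogarithmic number of rounds, they are bounded by the interaction that the exposed elements had with other elements while still hidden. Interaction is measured by second derivatives of $F$. The difficulty is that marginals may vary mostly at the very start or end of the order. We handle this with an inequality that tracks where in the order the change occurs.

Third, a hidden element of $O$ interacts with hidden elements outside $O$ just as it does with those inside. This persists when the density of $s$ such elements is raised by about $1/\sqrt s$, because that change is statistically almost invisible. Moving them to the front therefore lowers the potential by about a $1/\sqrt s$ fraction of their interaction with the complement of $O$.

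Together these facts show that a short window of rounds exposing $s$ elements multiplies $b_t+1/2$ by at most $1-\tilde\Omega(1/\sqrt s)$. Hence $\sum s^{-1/2}=\tilde{\mathcal O}(1)$ while $\sum s\le n$, which allows only $\tilde{\mathcal O}(n^{1/3})$ windows.

# 2 Warm-up: Large Values and Arbitrary Oracles

## 2.1 The construction

Let $\ell$ be even and let $k=\lfloor n/\ell\rfloor-1$. Take disjoint blocks $V_0,\dots,V_k\subseteq N$, each identified with $[\ell]$. Leftover elements play no role. A *key* is a subset of $[\ell]$ of size $\ell/2$, so there are $m=\binom{\ell}{\ell/2}$ keys.

Alice and Bob hold maps $\phi_A$ and $\phi_B$ from keys to keys. Let $\phi_j=\phi_A$ for odd $j$ and $\phi_j=\phi_B$ for even $j$. Fix a public key $K_0$ and put $K_j=\phi_j(K_{j-1})$, viewed as a subset of $V_j$.

**Definition of the function.** For $j\ge1$, let $E_j$ contain the hyperedge $(V_{j-1}\setminus K)\cup\{v\}$ for every key $K$ and every $v\in V_j\setminus\phi_j(K)$. Define
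$$g_0(S)=|S\cap(V_0\setminus K_0)|-|S\cap K_0|,$$
$$g_j(S)=2\,\big|\{e\in E_j:e\cap S\ne\emptyset\}\big|-|S\cap V_j|.$$
With $B=2\ell m+2$, let
$$f=\sum_{j=0}^kB^{k-j}g_j.$$
Alice holds the odd terms and Bob the even terms. Both functions have the form required by Theorem 2.

**Explanation.** A set containing $K_{j-1}$ already meets every hyperedge of $E_j$ that belongs to another key. Only the entry $\phi_j(K_{j-1})$ of the table then affects the choice in $V_j$. Each level costs a factor $B$ in the range of $f$.

## 2.2 The analysis of the construction

**Lemma 1.** *Every minimizer $S$ of $f$ satisfies $S\cap V_j=K_j$ for all $j$.*

*Proof.* Each $g_j$ is an integer function whose values differ by at most $B-2$. Hence $S$ minimizes $(g_0,\dots,g_k)$ lexicographically, and in particular $S\cap V_0=K_0$.

Suppose that $S\cap V_{j-1}=K_{j-1}$. Keys have equal size, so $S$ meets $V_{j-1}\setminus K$ exactly when $K\ne K_{j-1}$. Up to a constant, $g_j(S)$ therefore equals
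$$|S\cap(V_j\setminus K_j)|-|S\cap K_j|.$$
This is minimized only when $S\cap V_j=K_j$, and $g_0,\dots,g_{j-1}$ do not depend on $S\cap V_j$. □

We use the following bound of Yehudayoff [Yeh20], which strengthens a bound of Nisan and Wigderson [NW93].

**Lemma 2** (pointer chasing)**.** *There is a constant $a>0$ such that every randomized protocol with at most $k-1$ alternating messages that computes the parity of the index of $K_k$ with probability $2/3$ communicates at least $am/k-k\log_2m$ bits.*

*Proof of Theorem 2.* Choose an even $\ell=\log_2C+3\log_2n+\mathcal O(1)$. We may assume that $k\ge4$, since otherwise there is nothing to prove. We have $m\ge2^\ell/(\ell+1)$, so a large enough additive constant gives $am/k-k\log_2m>C+1$.

A protocol with $r$ rounds can be rearranged into $r+1$ alternating messages. By Lemma 1 its output determines $K_k$, and one more bit announces the parity. Lemma 2 gives $r+2\ge k$. □

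Consequently, $\Omega(n/\log n)$ rounds are needed with polynomially many calls to *any* oracles for the two summands whose answers have polynomial length. This includes the projection oracles used for decomposable minimization [JBS13], at polynomial precision.

# 3 Main Result

In this section we prove Theorem 1. Fix $f$, the masking sequence and $O$ as in the theorem, and write
$$I_t=O\setminus U_t,\qquad P_t=U_{t-1}\setminus U_t,\qquad A_t=P_t\cap O.$$
We assume that for every $t\le R$, neither $I_t$ nor $I_t\cup U_t$ is a minimizer, and we bound $R$. The assumption implies $0<p_t<1$.

Let $L=c\ln(nM)$, so that $\delta\le e^{-L}$. We write $\mathrm{err}$ for any quantity of absolute value at most $(nML)^{\mathcal O(1)}e^{-L}$, where the exponent does not depend on $c$. We take $c$ large enough that $L\ge4$ and that the final error term in Lemma 8 is at most $1/2$.

Section 3.1 defines the potential, and Section 3.2 extracts what we need from masking. Sections 3.3 to 3.5 prove the three facts of the overview, and Section 3.6 combines them.

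## 3.1 The potential

For $q\in[0,1]$ and $u\in U_t$, define
$$x_t(q)=\mathbf 1_{I_t}+q\mathbf 1_{U_t},\qquad m_{t,u}(q)=\partial_uF(x_t(q)),\qquad y_{t,u}=\int_0^1m_{t,u}(q)\,dq.$$
Each $m_{t,u}$ is a nonincreasing polynomial on $[0,1]$.

Give the elements of $U_t$ independent uniform arrival times in $[0,1]$. List $I_t$ first, then $U_t$ by arrival time, and then the rest of $N$. In this order, $m_{t,u}(q)$ is the expected marginal of $u$ given that it arrives at time $q$, and $y_{t,u}$ is its expected marginal. In particular,
$$\sum_{u\in U_t}y_{t,u}=f(I_t\cup U_t)-f(I_t).\tag{1}$$
The potential is
$$b_t=f(O)-f(I_t)-\sum_{u\in O\cap U_t}y_{t,u}.$$

For $t<t'$, let $A=O\cap(U_t\setminus U_{t'})$, and let $z(q)$ be $x_t(q)$ with the coordinates in $A$ raised to $1$. For the step from $t$ to $t'$, define
$$\alpha_v(q)=m_{t,v}(q)-\partial_vF(z(q))\quad(v\in U_t\setminus A),$$
$$\beta_v(q)=m_{t',v}(q)-\partial_vF(z(q))\quad(v\in U_{t'}).$$
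Both are nonnegative, since $z(q)$ dominates $x_t(q)$ and $x_{t'}(q)$. For $v\in U_{t'}$,
$$m_{t,v}-m_{t',v}=\alpha_v-\beta_v.\tag{2}$$

**Lemma 3.** *For $t<t'$,*
$$b_t-b_{t'}=\sum_{v\in U_t\setminus O}\int_0^1\alpha_v+\sum_{v\in U_{t'}\cap O}\int_0^1\beta_v.$$
*Moreover, $2nM\ge b_0\ge b_1\ge\dots\ge b_R\ge0$.*

*Proof.* The potential $b_t$ equals $f(O)-f(\emptyset)$ minus the expected total marginal of $O$ in the order of time $t$. We transform this order into that of time $t'$ in two moves.

First move $A$ directly behind $I_t$. The sum of all marginals is unchanged, so $O$ gains what its complement loses. In expectation this is the first sum.

Next move $(U_t\setminus U_{t'})\setminus O$ behind $U_{t'}$. Within $O$, only the elements of $U_{t'}$ are affected, and their expected gain is the second sum.

This proves the identity and monotonicity. The same argument with $U_{t'}$ replaced by the empty set gives $b_t\ge0$. Finally, $b_0\le2nM$ because $f(O)\le f(I_0)$. □

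**Complementation.** The function $f^*(S)=f(N\setminus S)$ and its minimizer $N\setminus O$ satisfy the same assumptions. Passing to them replaces $m_{t,u}(q)$ by $-m_{t,u}(1-q)$, the set $A_t$ by $P_t\setminus O$, and $p_t$ by $1-p_t$. By (1), it leaves $b_t$ unchanged. Every statement about the sets $A_t$ thus has a counterpart for the sets $P_t\setminus O$.

## 3.2 Indistinguishability

The next lemma is our only use of the masking condition.

**Lemma 4.** *Let $t<R$, let $u,u'$ be in the same class of $\mathcal C_{t+1}$, and let $v\in U_t\setminus\{u,u'\}$. At every point $x_t(q)$,*
$$\partial_uF=\partial_{u'}F+\mathrm{err}\qquad\text{and}\qquad\partial_{uv}F=\partial_{u'v}F+\mathrm{err}.$$
*The first identity also holds when no such $v$ exists.*

*Proof.* Let $\bar f(S)=\mathbb E_{\pi'\in\Pi_{t+1}}f(\pi'S)$. Both identities hold exactly for the multilinear extension of $\bar f$, because exchanging $u$ and $u'$ preserves $\bar f$ and $x_t(q)$. It remains to compare the derivatives for $f$ and $\bar f$.

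By Definition 1, the average of $|f-\bar f|$ over any $\Pi_t$-orbit of sets is at most $2M\delta$. Prescribing the membership of at most two elements selects either none of an orbit or at least an $n^{-2}$ fraction of it. The average of $|f-\bar f|$ over the selected sets is then at most $2M\delta n^2$.

The product distribution $x_t(q)$, with the membership of those elements prescribed, is a mixture of uniform distributions on such selections. Each derivative in the statement is a signed sum of at most four expectations of this kind. So replacing $f$ by $\bar f$ changes it by at most $8M\delta n^2$. □

## 3.3 Non-optimality implies a change in marginals

For $1\le t<R$, define
$$T_t(q)=\sum_{u\in A_{t+1}}\int_q^1\big(m_{t-1,u}(z)-m_{t,u}(z)\big)\,dz.$$
This is the amount by which exposing $P_t$ lowered the marginals of $A_{t+1}$, counting only arrivals after time $q$. Let $T_t^*$ be its counterpart under complementation, so that
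$$T_t^*(0)=\sum_{u\in P_{t+1}\setminus O}(y_{t,u}-y_{t-1,u}).$$

**Lemma 5.** *Let $1\le t<R$, and suppose that $p_t\le2p_{t+1}$ and $1-p_t\le2(1-p_{t+1})$. Then*
$$b_t+1\le(1-p_t)\,T_t(0)+p_t\,T_t^*(0)+(b_{t-1}-b_t)+\mathrm{err}.$$

*Proof.* Neither $I_t$ nor $I_t\cup U_t$ is a minimizer, and $f$ has integer values. Hence
$$p_tf(I_t\cup U_t)+(1-p_t)f(I_t)\ge f(O)+1.$$
By (1) and the definition of $b_t$, this says that
$$b_t+1\le\sum_{u\in U_t}\big(p_t-\mathbf 1_O(u)\big)\,y_{t,u}.$$

The coefficients sum to zero on each class of $\mathcal C_t$, because $O$ is evenly hidden. By Lemma 4, $y_{t-1,u}$ is constant up to $\mathrm{err}$ on each such class. With $a_u=y_{t-1,u}-y_{t,u}$, we get
$$b_t+1\le\sum_{u\in U_t}\big(\mathbf 1_O(u)-p_t\big)\,a_u+\mathrm{err}.$$
The elements of $P_{t+1}$ contribute exactly $(1-p_t)T_t(0)+p_tT_t^*(0)$.

On each class $C\in\mathcal C_{t+1}$, Lemma 4 at times $t-1$ and $t$ gives $a_u=a_C+\mathrm{err}$ for some constant $a_C$. So $U_{t+1}$ contributes
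$$(p_{t+1}-p_t)\sum_C|C|\,a_C+\mathrm{err}.\tag{3}$$
Let $\alpha,\beta$ refer to the step from $t-1$ to $t$, so that $a_u=\int_0^1(\alpha_u-\beta_u)$ by (2). There are two cases.

- If $p_{t+1}\ge p_t$, then $p_{t+1}-p_t\le1-p_{t+1}$. Up to $\mathrm{err}$, expression (3) is at most $\sum_C|C\setminus O|\max(a_C,0)$, and hence at most $\sum_{v\in U_{t+1}\setminus O}\int_0^1\alpha_v$.
- If $p_{t+1}<p_t$, then $p_t-p_{t+1}\le p_{t+1}$. Up to $\mathrm{err}$, expression (3) is at most $\sum_C|C\cap O|\max(-a_C,0)$, and hence at most $\sum_{v\in U_{t+1}\cap O}\int_0^1\beta_v$.

In both cases Lemma 3 bounds the last sum by $b_{t-1}-b_t$. □

## 3.4 Changes in marginals require interaction

For $1\le t<R$, define
$$\lambda_t=\sum_{u\in A_{t+1}}\int_0^1q(1-q)\big(-m_{t-1,u}'(q)\big)\,dq\ \ge0.$$
This measures the interaction of $A_{t+1}$ with $U_{t-1}$ at time $t-1$, when $A_{t+1}$ is still masked. The weight $q(1-q)$ discounts the two ends of the order.

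Let $\tau=\lceil L^2\rceil+3$. A *window* is an interval of times $[i,i+\tau]\subseteq[0,R]$. The following lemma uses only submodularity and the bound on $|f|$.

**Lemma 6.** *For every window $[i,i+\tau]$,*
$$T_{i+\tau-2}(0)\le10L\Big(b_i-b_{i+\tau}+\sum_{t=i+1}^{i+\tau-2}\lambda_t\Big)+\mathrm{err}.$$

*Proof.* Shift indices so that $i=0$. Put $D=b_0-b_\tau$ and $\Lambda=\sum_{t=1}^{\tau-2}\lambda_t$. Define the nonincreasing functions
$$G_t=\sum_{u\in A_{t+1}}m_{t,u},\qquad G_t^-=\sum_{u\in A_{t+1}}m_{t-1,u}.$$
Then $G_t=G_t^-+T_t'$ and $\lambda_t=\int_0^1q(1-q)\,|(G_t^-)'(q)|\,dq$. We first prove three inequalities.

*A lower bound on $T_t$.* By (2), Lemma 3 and $A_{t+1}\subseteq O\cap U_t$,
$$T_t(q)\ge-(b_{t-1}-b_t)\qquad\text{for all }q.\tag{4}$$

*The second half of the order controls the whole.* Since $G_t$ is nonincreasing, $\int_0^1G_t\ge2\int_{1/2}^1G_t$. Therefore
$$T_t(0)\le2T_t(\tfrac12)+\int_0^{1/2}G_t^--\int_{1/2}^1G_t^-.$$
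Integration by parts shows that the last two terms together equal $\int_0^1\min(q,1-q)\,|(G_t^-)'(q)|\,dq$. Hence
$$T_t(0)\le2T_t(\tfrac12)+2\lambda_t.\tag{5}$$

*From one part to the next.* Let $\alpha,\beta,z$ refer to the step from $t$ to $t+1$. We compute $F(x_t(1))-F(x_t(q))$ along two paths. The first follows $x_t(\cdot)$. The second goes straight from $x_t(q)$ to $z(q)$ and then follows $z(\cdot)$ to $z(1)=x_t(1)$. Equating the results gives
$$\sum_{v\in U_t\setminus A_{t+1}}\int_q^1\alpha_v=F(z(q))-F(x_t(q))-\int_q^1G_t.$$
By (2), the left side is at least $T_{t+1}(q)$. By concavity along nonnegative directions, $F(z(q))-F(x_t(q))\le(1-q)G_t(q)$. Substituting $G_t=G_t^-+T_t'$ yields
$$T_{t+1}(q)\le T_t(q)+(1-q)T_t'(q)+\Big[(1-q)G_t^-(q)-\int_q^1G_t^-\Big].$$
The bracket equals $\int_q^1(1-w)\,|(G_t^-)'(w)|\,dw$, which is at most $2\lambda_t$ when $q\ge1/2$. Thus
$$T_{t+1}(q)\le T_t(q)+(1-q)T_t'(q)+2\lambda_t\qquad\text{for }q\ge\tfrac12.\tag{6}$$

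*Iterating.* Informally, (6) says that without new interaction, the change in marginals drifts toward earlier arrival times and leaves the second half of the order. To make this precise, let
$$\Phi_t=\int_{1/2}^{1-e^{-L}}T_t(q)\,(1-q)^{-1-1/L}\,dq.$$
The weight in this integral has total mass $L(e-2^{1/L})\le2L$. Integration by parts gives
$$\int_{1/2}^{1-e^{-L}}T_t'(q)\,(1-q)^{-1/L}\,dq=e\,T_t(1-e^{-L})-2^{1/L}T_t(\tfrac12)-\frac{\Phi_t}{L}.$$
Since $|T_t(q)|\le4nM(1-q)$, the first term on the right is $\mathrm{err}$. Integrating (6) against the weight, we obtain for $1\le t\le\tau-2$ that
$$\Phi_{t+1}+2^{1/L}T_t(\tfrac12)\le\Big(1-\frac1L\Big)\Phi_t+4L\lambda_t+\mathrm{err}.\tag{7}$$

Apply (7) for $t=1,\dots,\tau-3$, bounding $T_t(1/2)$ from below by (4). We have $|\Phi_1|\le8nML$ and $(1-1/L)^{\tau-3}\le e^{-L}$, so
$$\Phi_{\tau-2}\le4L\sum_{t=1}^{\tau-3}\lambda_t+2D+\mathrm{err}.$$
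Also $\Phi_{\tau-1}\ge-2LD$ by (4). One more application of (7), with $t=\tau-2$, gives
$$T_{\tau-2}(\tfrac12)\le4L(\Lambda+D)+\mathrm{err}.$$
The lemma now follows from (5). □

## 3.5 Hidden interaction lowers the potential

**Lemma 7.** *Let $1\le t<R$ and $s\ge\max(1,|A_t\cup A_{t+1}|)$. Then*
$$(1-p_t)\,\lambda_t\le15\sqrt{sL}\,(b_{t-1}-b_{t+1})+\mathrm{err}.$$

*Proof.* For $u,v\in U_{t-1}$, let
$$H_{uv}=\int_0^1q(1-q)\big(-\partial_{uv}F(x_{t-1}(q))\big)\,dq\ \ge0,$$
and write $H(X,Y)=\sum_{u\in X,\,v\in Y}H_{uv}$. By the chain rule, $\lambda_t=H(A_{t+1},U_{t-1})$. Put $W=A_t\cup A_{t+1}$ and $Z=U_{t-1}\setminus O$.

*Step 1: a proportional share of the interaction crosses from $O$ to its complement.* Fix $w\in W$ and a class $C\in\mathcal C_t$. By Lemma 4, $H_{wv}$ is constant up to $\mathrm{err}$ over $v\in C\setminus\{w\}$. Moreover $H_{ww}=0$, and the $(1-p_t)|C|$ elements of $C\setminus O$ all differ from $w$. Summing over classes gives
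$$(1-p_t)\,H(\{w\},U_t)\le H(\{w\},Z)+\mathrm{err}.\tag{8}$$

Now split $U_{t-1}$ into $U_t$, $A_t$ and $P_t\setminus O$. Since $H$ is symmetric and $A_{t+1}\subseteq U_t$,
$$\lambda_t\le H(A_{t+1},U_t)+H(A_t,U_t)+H(A_{t+1},Z).$$
With (8), this gives
$$(1-p_t)\lambda_t\le2H(W,Z)+\mathrm{err}.\tag{9}$$

*Step 2: the interaction survives a small increase in density.* Let $\alpha$ refer to the step from $t-1$ to $t+1$, and fix $q\in(0,1)$. Let $z_a$ be $x_{t-1}(q)$ with the coordinates in $W$ set to $a$. For $v\in Z$,
$$\alpha_v(q)=\int_q^1\sum_{u\in W}\big(-\partial_{uv}F(z_a)\big)\,da.\tag{10}$$

Let $\theta=1/\sqrt{sL}\le1/2$, and consider $a=q+\theta'q(1-q)$ with $0\le\theta'\le\theta$. The distributions defining $\partial_{uv}F(z_a)$ and $\partial_{uv}F(z_q)$ differ only on the $k\le s$ coordinates of $W\setminus\{u\}$. On a set containing $j$ of these elements, their likelihood ratio is
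$$\big(1+\theta'(1-q)\big)^j\,(1-\theta'q)^{k-j}\ \ge\ \exp\big(\theta'(j-kq)-k\theta'^2\big).$$
Here we used $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$.

Under $z_q$, Hoeffding's inequality gives $j-kq\ge-\sqrt{sL}$ except with probability $e^{-2L}$. On that event the ratio is at least $e^{-2}$. The second differences being averaged lie in $[0,4M]$, so
$$-\partial_{uv}F(z_a)\ge e^{-2}\big(-\partial_{uv}F(z_q)\big)-4Me^{-2L}.$$

The integrand in (10) is nonnegative, so we may restrict the integral to $a\le q+\theta q(1-q)$. Integrating over $q$, summing over $v\in Z$ and using Lemma 3, we get
$$b_{t-1}-b_{t+1}\ge e^{-2}\theta\,H(W,Z)-\mathrm{err}.$$
Together with (9) and $2e^2<15$, this proves the lemma. □

## 3.6 Proof of the main result

Call a window $[i,i+\tau]$ *stable* if
$$|U_{i+\tau}\cap O|\ge\tfrac12|U_i\cap O|\qquad\text{and}\qquad|U_{i+\tau}\setminus O|\ge\tfrac12|U_i\setminus O|.$$
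In a stable window, each of $|U_t\cap O|$, $|U_t\setminus O|$ and $|U_t|$ is nonincreasing and falls by a factor of at most $2$. So any two values of $p_t$ in the window are within a factor $2$ of each other, and the same holds for $1-p_t$.

**Lemma 8.** *There is an absolute constant $K\ge1$ such that every stable window $[i,i+\tau]$, with $s=|U_i\setminus U_{i+\tau}|$, satisfies*
$$\frac{b_i+1/2}{b_{i+\tau}+1/2}\ge1+\frac1{KL^{3/2}\sqrt s}.$$

*Proof.* Let $D=b_i-b_{i+\tau}$ and $r=i+\tau-2$. Summing Lemma 7 over the window and using stability,
$$(1-p_r)\sum_{t=i+1}^{r}\lambda_t\le60\sqrt{sL}\,D+\mathrm{err}.$$
Lemma 6 then gives
$$(1-p_r)\,T_r(0)\le\mathcal O(L^{3/2}\sqrt s)\,D+\mathrm{err}.$$
By complementation, $p_rT_r^*(0)$ obeys the same bound. Lemma 5 applies at time $r$ because the window is stable, so
$$b_{i+\tau}+1\le b_r+1\le KL^{3/2}\sqrt s\,D+\mathrm{err}.$$
By the choice of $c$, the error is at most $1/2$. Rearranging gives the claim. □

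*Proof of Theorem 1.* Consider the $\lfloor R/\tau\rfloor$ consecutive windows $[0,\tau],[\tau,2\tau],\dots$. An unstable window more than halves $|U_t\cap O|$ or $|U_t\setminus O|$. Both counts stay positive, so at most $2\log_2n$ windows are unstable.

Suppose that $k$ windows are stable, and that they expose $s_1,\dots,s_k$ elements. By Lemma 3, $b_t+1/2$ is nonincreasing and lies in $[1/2,\,2nM+1/2]$. Multiplying the inequalities of Lemma 8 and using $\ln(1+x)\ge x/2$ on $[0,1]$, we get
$$\sum_{j=1}^k\frac1{2KL^{3/2}\sqrt{s_j}}\le\ln(4nM+1)=\mathcal O(L).$$
Since $\sum_js_j\le n$, convexity gives $\sum_js_j^{-1/2}\ge k^{3/2}/\sqrt n$. Hence $k=\mathcal O(n^{1/3}L^{5/3})$, and
$$R\le(k+2\log_2n+1)\,\tau=\mathcal O\big(n^{1/3}\log^{11/3}(nM)\big).$$
This bound was derived under the assumption that no set $O\setminus U_t$ or $O\cup U_t$ with $t\le R$ is a minimizer. For $c'$ large enough it contradicts $R\ge c'n^{1/3}\log^4(nM)$, which proves the theorem. □

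# References

[ACK19] S. Assadi, Y. Chen, and S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. In *STOC*, 2019.

[BJL+19] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*, 2019.

[BS18] E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. In *STOC*, 2018.

[BS20] E. Balkanski and Y. Singer. A lower bound for parallel submodular minimization. In *STOC*, 2020.

[BT25] J. Blikstad and T.-W. Tu. Efficient matroid intersection via a batch-update auction algorithm. In *SOSA*, 2025.

[CCK21] D. Chakrabarty, Y. Chen, and S. Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection. arXiv:2111.07474. Preliminary version in *FOCS*, 2021.

[CCPV11] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6), 2011.

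[CGJS22] D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford. Improved lower bounds for submodular function minimization. In *FOCS*, 2022.

[CGJS23] D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford. Parallel submodular function minimization. In *NeurIPS*, 2023.

[FMV11] U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4), 2011.

[GLS81] M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1(2), 1981.

[JBS13] S. Jegelka, F. Bach, and S. Sra. Reflection methods for user-friendly submodular optimization. In *NeurIPS*, 2013.

[Jia22] H. Jiang. Minimizing convex functions with rational minimizers. *Journal of the ACM*, 70(1), 2022.

[LB11] H. Lin and J. Bilmes. Optimal selection of limited vocabulary speech corpora. In *Interspeech*, 2011.

[Nem94] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4), 1994.

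[NW93] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1), 1993.

[SF11] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6), 2011.

[Von13] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1), 2013.

[Yeh20] A. Yehudayoff. Pointer chasing via triangular discrimination. *Combinatorics, Probability and Computing*, 29(4), 2020.
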